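# The Optimal Fiber Bound for Coupled Spectral Norms of Tensors with I.I.D. Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a fixed number of independent random tensors, of fixed orders at least two and common side length $n$, that share some of their modes. Each tensor has i.i.d. mean-zero entries, whose law may depend on $n$ and needs no moment beyond the first. We prove that, to leading order as $n\to\infty$, the coupled spectral norm lies between the expected norms of two Gaussian systems. One is matched to the shortest fiber of each tensor and the other to the longest. For i.i.d. entries, this removes the logarithms and the largest-entry terms from the bound of Wimalawarne and Mamitsuka (2018) and gives the optimal leading coefficient. For one tensor, it identifies the asymptotically best constant in the tensor version of Seginer's inequality. We also obtain the sharp leading term of the Rademacher bound for coupled completion, in the worst case over samples and under uniform sampling at rates much larger than $(\ln n)/n$.

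## A Introduction

This section defines the coupled spectral norm and reviews the known bounds on it.

A *coupling pattern* consists of modes $1,\dots,S$ and sets $E_1,\dots,E_M\subset\{1,\dots,S\}$ of sizes $K_m\ge2$. Every mode has dimension $n$, and the tensor $\mathcal X_m$ has the modes in $E_m$. Let $\mathbb B$ be the set of $x=(x_1,\dots,x_S)$ with $x_s\in\mathbb R^n$ and $\|x_s\|_2\le1$. The coupled spectral norm is

$$\|\mathcal X\|_{\mathrm c}=\max_{x\in\mathbb B}\sum_{m=1}^M\Big|\Big\langle\mathcal X_m,\bigotimes_{s\in E_m}x_s\Big\rangle\Big|.$$

For $M=1$ it is the spectral norm $\|\cdot\|_2$. A *fiber* is a vector obtained by fixing all indices of a tensor but one. We write $\alpha_m$ and $\alpha_m^-$ for the largest and smallest Euclidean lengths of a fiber of $\mathcal X_m$.

Theorem 4 of Wimalawarne and Mamitsuka (2018), which builds on Nguyen et al. (2015), bounds $\mathbb E\|(a\mathcal T,b\mathcal U)\|_{\mathrm c}$ for tensors of orders $K,K'$ with independent mean-zero entries and one shared mode. Up to a constant, the contribution of $\mathcal T$ is

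$$a\Big[2^{3K+K'}(\log_2 1/\eta)^{K-1}\,\mathbb E\alpha(\mathcal T)+2^{K-1}\sqrt{\eta n}\;\mathbb E\beta(\mathcal T)\Big]\sqrt{(K+K'-3)\ln(5e/\eta)},$$

where $\beta$ is the largest absolute entry and $\eta$ is a parameter. For entries in $\{0,\pm1\}$, this gives the term $a2^{3K+K'}K\sqrt n(\ln n)^{K-1/2}$ in their Theorem 5 and in their excess risk bound (Theorem 1).

Much more is now known up to constant factors. Seginer (2000) proved $\mathbb E\|\mathcal X\|_2\le C\,\mathbb E\alpha$ for matrices with i.i.d. mean-zero entries. Tensor versions are due to Lucca and Pesenti (2026), under a moment assumption, and to Lin and Lu (2026). Boedihardjo (2024) and Dai and Wang (2026) treat inhomogeneous Gaussian tensors, and Zhou and Zhu (2026) treat Bernoulli tensors. Exact constants come from spherical spin glasses. Bates and Sohn (2025) and Chen and Mourrat (2026) treat Gaussian disorder. Sawhney and Sellke (2024) prove universality under moment conditions, which require $2K$ finite moments for an interaction of order $K$.

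We find the best leading coefficient over all i.i.d. mean-zero laws, including sparse and heavy-tailed laws for which universality fails. It is the function

$$g_n(a)=n^{-1/2}\,\mathbb E\|(a_1\mathcal G_1,\dots,a_M\mathcal G_M)\|_{\mathrm c},\qquad a\in[0,\infty)^M,$$

where the $\mathcal G_m$ have independent standard Gaussian entries. This function is homogeneous, subadditive and nondecreasing in each coordinate. For large $n$,

$$\max_m a_m\le g_n(a)\le C\sum_m a_m,\tag{1}$$

so it is $C$-Lipschitz. The lower bound follows by restricting to a matrix slice, and the upper bound is in Tomioka and Suzuki (2014). Section D gives explicit estimates.

## B Expectation of Coupled Spectral Norms

We first state the results and then prove them in six steps. The coupling pattern is fixed throughout. Weights such as $a$ and $b$ above can be absorbed into the entries.

**Theorem 1.** *For every $\epsilon>0$ there is $n_0$, depending only on $\epsilon$ and the coupling pattern, with the following property. If $n\ge n_0$ and $\mathcal X_1,\dots,\mathcal X_M$ are independent tensors, each with i.i.d. mean-zero entries, then*

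$$\mathbb E\big(\|\mathcal X\|_{\mathrm c}-g_n(\alpha)\big)_++\mathbb E\big(g_n(\alpha^-)-\|\mathcal X\|_{\mathrm c}\big)_+\le\epsilon\sum_m\mathbb E\alpha_m.\tag{2}$$

*In particular,*

$$\mathbb E\|\mathcal X\|_{\mathrm c}\le(1+M\epsilon)\,\mathbb E\,g_n(\alpha_1,\dots,\alpha_M).\tag{3}$$

Inequality (3) is asymptotically an equality whenever $\sum_m\mathbb E(\alpha_m-\alpha_m^-)=o(\sum_m\mathbb E\alpha_m)$. This includes Gaussian tensors with any weights, so the function $g_n$ is optimal. The assumption of identical distribution cannot simply be dropped, since without it no constant works even for one matrix (Seginer, 2000). We do not obtain a rate of convergence.

For a standard Gaussian tensor of order $K\ge3$, the ratio $\mathbb E\|\mathcal G\|_2/\sqrt n$ converges to $\kappa_K=\sqrt K E_0(K)$, where $E_0(K)$ is the ground state energy of the spherical $K$-spin model (Dartois and McKenna, 2024; Bates and Sohn, 2025, Corollary 2.11). For example, $\kappa_3\approx2.870$. For matrices the limit is $\kappa_2=2$. The case $M=1$ of Theorem 1 therefore gives the following.

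**Corollary 2.** *For tensors of fixed order $K\ge2$ and side length $n$ with i.i.d. entries,*

$$\lim_{n\to\infty}\ \sup\frac{\mathbb E\|\mathcal X\|_2}{\mathbb E\alpha}=\kappa_K,$$

*where the supremum is over all nondegenerate mean-zero laws.*

The next theorem is the form needed for excess risk bounds. With $p_m=1$, it gives the optimal leading term in Theorem 5 of Wimalawarne and Mamitsuka (2018).

**Theorem 3.** *Let $\Sigma_1,\dots,\Sigma_M$ have independent mean-zero entries in $\{0,\pm1\}$. Suppose each entry of $\Sigma_m$ is nonzero with probability at most $p_m\le1$, where $np_m/\ln n\to\infty$. Then, uniformly over weights $B_m\ge0$ that are not all zero,*

$$\mathbb E\|(B_m\Sigma_m)_m\|_{\mathrm c}\le(1+o(1))\,g_n\big((B_m\sqrt{np_m})_m\big).$$

*If the probabilities equal $p_m$, then $\|(B_m\Sigma_m)_m\|_{\mathrm c}/g_n((B_m\sqrt{np_m})_m)\to1$ in $L^1$.*

Like Sawhney and Sellke (2024), we fix the large coordinates of a test vector and apply Lindeberg's method to the rest. The difficulty is that, for general laws, the large coordinates contribute at leading order and on many scales. We show that whatever they gain can also be gained in the Gaussian model, by moving along a path of orthogonal increments. Such paths are familiar from spin glass optimization (Subag, 2021; Huang and Sellke, 2023).

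### B.1 Bounded Entries and Their Fibers

The main work is the following special case.

**Proposition 4.** *For each $n$, let $\mathcal X$ be as in Theorem 1, with entries in $[-1,1]$ and $\mathbb E\alpha_m\le1$. Then the left side of (2) tends to zero.*

We work under these assumptions until the proposition is proved. A convex $L$-Lipschitz function of independent variables in $[-1,1]$ has variance at most $4L^2$ (Boucheron et al., 2013, Theorem 3.17). Hence $\alpha_m$ and $\|\mathcal X\|_{\mathrm c}$ have bounded variances.

For an entry $X$ of $\mathcal X_m$, put $\sigma_m^2=n\mathbb EX^2$ and $\sigma_m^2(\tau)=n\mathbb E[X^2;|X|\le\tau]$. Then $\sigma_m^2\le\mathbb E\alpha_m^2\le C$. Let $Q_m(\tau)$ be the maximum, over fibers of $\mathcal X_m$, of the sum of squares of those entries that exceed $\tau$ in absolute value. Define

$$\tilde\alpha_m^2=\sup_{\tau\ge0}\big[Q_m(\tau)+\sigma_m^2(\tau)\big].\tag{4}$$

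We write $o_P(1)$ for a quantity that tends to zero in probability.

**Lemma 1.** *We have $n\mathbb E|X|^3\to0$, $\ \alpha_m^-\le\sigma_m+o_P(1)$, and $\sigma_m\le\tilde\alpha_m\le\alpha_m+o_P(1)$.*

*Proof.* Suppose $n\mathbb P(|X|>\eta)$ stays bounded below along a subsequence, for some fixed $\eta>0$. For each fixed $k$, a given fiber then has at least $k$ such entries with probability bounded below. There are at least $n$ disjoint fibers, so $\alpha_m\to\infty$ in probability, a contradiction. Thus $n\mathbb E|X|^3\le C\eta+o(1)$ for every $\eta$, which is the first claim.

The squared length of a fixed fiber has mean $\sigma_m^2$ and variance at most $n\mathbb EX^4\to0$. This proves the second claim. Taking $\tau=1$ in (4) gives $\sigma_m\le\tilde\alpha_m$.

Fix $\epsilon>0$ and a deterministic $\tau=\tau(n)$ with $\sigma_m^2(\tau)\ge\epsilon$. Put $\pi=\mathbb P(|X|\le\tau)$. Since $n\tau^2\pi\ge\epsilon$ and $n\tau^2(1-\pi)\le C$, the number $\pi$ is bounded below. By Hoeffding's inequality, with probability tending to one, every fiber has $(1+o(1))n\pi$ entries of absolute value at most $\tau$.

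Reveal the positions and values of the other entries, and choose a fiber attaining $Q_m(\tau)$. The sum of squares of its unrevealed entries has conditional mean $(1+o(1))\sigma_m^2(\tau)$ and conditional variance at most $n\mathbb EX^4/\pi\to0$. Therefore

$$Q_m(\tau)+\sigma_m^2(\tau)\le\alpha_m^2+o_P(1).$$

Apply this to the boundedly many thresholds $\tau_j=\min\{\tau\ge0:\sigma_m^2(\tau)\ge j\epsilon\}$, noting that it is trivial for $\tau_0=0$. If $j\epsilon\le\sigma_m^2(\tau)<(j+1)\epsilon$, the bracket in (4) exceeds its value at $\tau_j$ by at most $\epsilon$. Let $\epsilon\to0$. □

From now on, fix a large $R$ with $\sigma_m\le R$. Constants $C$ may depend on $R$ and the pattern, and on nothing else.

### B.2 Bounding by Gaussian Paths

For $a\in[0,R]^M$ and $q\in[0,1]^S$, put

$$\xi(q)=\sum_m a_m^2\prod_{s\in E_m}q_s.$$

Write $v\cdot v'=(\langle v_s,v_s'\rangle)_s$. Let $Z_q$ be the centered Gaussian process on $(\mathbb R^n)^S$ with covariance

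$$\mathbb EZ_q(v)Z_q(v')=\tfrac1n\big[\xi(q+v\cdot v')-\xi(q)-\langle\nabla\xi(q),v\cdot v'\rangle\big].\tag{5}$$

It is a sum of independent Gaussian multilinear forms of orders at least two, whose coefficients have variance at most $C/n$. For vectors $Y_s$ of lengths $y_s$, define

$$V_a(q,y)=\mathbb E\max_{\|v_s\|_2^2\le1-q_s}\Big[\sum_s\langle Y_s,v_s\rangle+Z_q(v)\Big].$$

By rotation invariance, only the lengths $y_s$ matter. The function $V_a$ is 1-Lipschitz, convex and even in each $y_s$, hence nondecreasing for $y_s\ge0$. It is also nondecreasing in $a$, because increasing $a$ adds an independent centered process. Finally, $V_a(0,0)\le g_n(a)$.

**Lemma 2.** *Let $0<\epsilon\le1$. Let $q_s,z_s$ be nondecreasing absolutely continuous functions on $[0,N]$ that start at zero, with $q_s\le1$. Suppose that for all $s$ and $u$,*

$$z_s(u)\le\partial_s\xi(q(u))+\epsilon,\qquad y_s^2+z_s(N)\le\partial_s\xi(q(N))+\epsilon.\tag{6}$$

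*Then*

$$\sum_s\int_0^N\sqrt{q_s'z_s'}\,du+V_a(q(N),y)\le g_n(a)+C\sqrt\epsilon+\frac{C}{\epsilon\sqrt n}.$$

*Proof.* We first prove a one-step inequality. For $q\le\hat q$ in $[0,1]^S$ and $0\le\zeta_s\le y_s^2\le C$,

$$V_a(q,y)\ge\sum_s\sqrt{\zeta_s(\hat q_s-q_s)}+V_a(\hat q,\hat y)-Cn^{-1/2},\qquad \hat y_s^2=y_s^2-\zeta_s+\partial_s\xi(\hat q)-\partial_s\xi(q).\tag{7}$$

Choose unit vectors $e_s$ with $\langle Y_s,e_s\rangle=\sqrt{\zeta_s}$. Restrict the maximum to $v_s=\sqrt{\hat q_s-q_s}\,e_s+\hat v_s$, where $\hat v_s\perp e_s$ and $\|\hat v_s\|_2^2\le1-\hat q_s$. By (5), the restricted process is a sum of three independent parts:

- a centered variable that does not depend on $\hat v$;
- a linear form $\sum_s\langle\Gamma_s,\hat v_s\rangle$, where $\Gamma_s$ has independent Gaussian coordinates of variance $(\partial_s\xi(\hat q)-\partial_s\xi(q))/n$;
- a copy of $Z_{\hat q}(\hat v)$.

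The new linear coefficient $Y_s-\sqrt{\zeta_s}e_s+\Gamma_s$ has length $\hat y_s+O(n^{-1/2})$ in $L^1$. This proves (7), except that $V_a(\hat q,\hat y)$ is computed in dimension $n-1$.

Changing the dimension costs $O(n^{-1/2})$. To see this, put the linear coefficients along the first coordinate and take a maximizer in dimension $n$. Set one uniformly chosen other coordinate to zero in every mode. The mean squared displacement is at most $S/(n-1)$, and the Lipschitz constant of the objective has bounded second moment.

Now divide $[0,N]$ into at most $C/\epsilon$ intervals, on each of which every $\partial_s\xi(q(u))$ increases by at most $\epsilon$. Put $y_s(u)^2=\partial_s\xi(q(u))+2\epsilon-z_s(u)$. On each interval $[u,u']$, condition (6) gives $z_s(u')-z_s(u)\le y_s(u)^2$. We may therefore apply (7) with $\zeta_s=z_s(u')-z_s(u)$. By Cauchy–Schwarz, the square root in (7) is at least $\int_u^{u'}\sqrt{q_s'z_s'}$. Sum over the intervals, and use $y\le y(N)$ and $V_a(0,y(0))\le g_n(a)+C\sqrt\epsilon$. □

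### B.3 Control of the Sparse Coordinates

A *site* $i$ is one of the $Sn$ coordinates of $x$, and $I_s$ is the set of sites of mode $s$. A *position* $f$ specifies an entry $X_f$ of one of the tensors. We treat $f$ as a set of $K_m$ sites, remembering its tensor. Likewise, a mode-$s$ fiber $\phi$ is a set of $K_m-1$ sites, and its positions are $\phi\cup\{i\}$ for $i\in I_s$. Put

$$x^f=\prod_{i\in f}x_i,\qquad H(x)=\sum_fX_fx^f.$$

The function $H$ is $C\|\mathcal X\|_{\mathrm c}$-Lipschitz on $\mathbb B$. The norm $\|\mathcal X\|_{\mathrm c}$ is the largest of the $2^M$ values of $\max_{\mathbb B}H$ obtained by changing the signs of the tensors.

We choose a large integer $J$, then a large $T\ge J^2$, and then let $n\to\infty$. The symbol $\varepsilon_T$ denotes a quantity independent of $n$ that tends to zero as $T\to\infty$ with $R,J$ fixed.

For an offset $j\in\{0,\dots,J-1\}$, set

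$$t_l=(1-J^{-2})^{j+(l-1)J}\ln n,\qquad l=1,\dots,N,$$

where $N$ is the last index with $t_N\ge T$. Define

$$k_l=ne^{-t_l},\quad\delta_l=e^{-t_l/(6J^2)},\quad\theta_l=\frac{\delta_l}{\sqrt{k_l}},\quad A_l=\frac{\delta_l^2}{\sqrt{k_l}},\quad w_l=\frac{\delta_l^3}{\sqrt{k_l}},$$

and put $t_0=\ln n$ and $k_0=w_0=1$. The $t_l$ with $l\ge1$ form a geometric sequence, and $t_{l-1}\le(1+2/J)t_l$. Consequently,

$$t_N\le2T,\qquad \frac{k_l}{k_{l-1}}\le e^{2t_l/J},\qquad\frac{w_{l-1}}{\theta_l}\le e^{2t_l/J},\qquad\sum_{l=1}^Nt_l\delta_l\le\varepsilon_T.\tag{8}$$

Call $x\in\mathbb B$ *admissible* for $j$ if its nonzero coordinates are signed powers of $1-1/J$ and no $|x_i|$ lies in a gap $(w_l,k_l^{-1/2}]$. The gaps for different offsets are disjoint. After rounding any $x\in\mathbb B$ toward zero, we can therefore choose an offset whose gaps carry squared mass at most $S/J$. Thus every $x\in\mathbb B$ is within $C/\sqrt J$ of an admissible vector.

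For admissible $x$, define the groups

$$G_l=\{i:k_l^{-1/2}<|x_i|\le w_{l-1}\}\quad(l\le N),\qquad G_{N+1}=\{i:|x_i|\le w_N\}.$$

The *prefix* $x_{\le l}$ is the restriction of $x$ to $G_1\cup\dots\cup G_l$, and $O_l$ is the set of remaining sites. For $l\le N$ we have $|G_l|\le Sk_l$. For each offset, the number of possible prefixes is at most

$$\sum_{x_{\le l}}e^{k_lt_l(S-\|x_{\le l}\|_2^2)}\le e^{Sk_lt_l}(1+4e^{-t_l})^{Sn}\le e^{2Sk_lt_l}.\tag{9}$$

Here we used that the successive allowed nonzero values of $k_lx_i^2$ are at least $1,\ 1+2/J,\ 1+4/J,\dots$

For $i\in O_l$, let $Y_i^l=\partial_iH(x_{\le l})$, and let $\bar Y_i^l$ be this number clipped to $[-A_l,A_l]$. Put $Y^0=\bar Y^0=0$ and

$$y_{s,l}^2=\sum_{i\in O_l\cap I_s}(\bar Y_i^l)^2.$$

Let $F_l$ be the set of positions contained in $G_1\cup\dots\cup G_l$ with at least two sites in $G_l$. Sorting positions by the last group they meet gives

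$$H(x)=\sum_{l=1}^{N+1}\Big[\sum_{i\in G_l}x_iY_i^{l-1}+\sum_{f\in F_l}X_fx^f\Big].\tag{10}$$

We denote by $H_l$ the $l$-th bracket with $Y$ replaced by $\bar Y$.

For $l\le N$ we need three more definitions.

- A fiber $\phi$ has *level* $l$ if $G_l$ is the last group it meets. We then put $\tau_\phi=\theta_l/|x^\phi|$. Let $b_{s,l}=\sum_\phi(x^\phi)^2\sigma_m^2(\tau_\phi)$, summed over mode-$s$ fibers of level $l$, where $m$ is the tensor of $\phi$.
- A position $f\in F_l$ is *heavy* if $|X_fx^f|>\theta_l^2$, and *light* otherwise. This kind of splitting goes back to Friedman et al. (1989).
- Put $P_l=\{i\in O_{l-1}:|\bar Y_i^{l-1}|>\theta_l\}$. Let $d_1=0$, and let $d_l=\delta_{l-1}^2/w_{l-1}^2=\delta_{l-1}^{-4}k_{l-1}$ for $l\ge2$.

**Lemma 3.** *With probability at least $1-\varepsilon_T$, the following hold for all offsets, all admissible $x$ and all $l\le N$.*

*(a) For every mode $s$,*
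$$y_{s,l}^2+\sum_{l'\le l}\ \sum_{i\in G_{l'}\cap I_s}(\bar Y_i^{l'-1})^2\le\sum_{l'\le l}b_{s,l'}+\varepsilon_T.$$
*In particular, $y_{s,l}\le C$.*

*(b) The sum of $X_fx^f$ over light $f\in F_l$ is at most $Ct_l\delta_l$.*

*(c) For every $U\subset G_l$, the number of heavy $f\in F_l$ with $f\cap G_l\subset U$ is at most*
$$|U\setminus P_l|+C|U|/J+4d_l.$$

*Proof.* By Bernstein's inequality, a sum of independent terms bounded by $b$, with total variance $v$, exceeds its mean by more than $C(\sqrt{vh}+bh)$ with probability at most $e^{-h}$. For (a) and (b) we take $h=3Sk_lt_l$. By (8) and (9), the union bound over prefixes, levels and offsets then costs $\varepsilon_T$.

(a) Fix $x_{\le l}$ and put $\chi(y)=\min(y^2,A_l^2)$. For all $y,w$,

$$\chi(y+w)-\chi(y)-2y\mathbf 1_{|y|\le A_l}\,w\le\min(w^2,4A_l|w|)\le w^2\mathbf 1_{|w|\le\theta_l}+4\delta_lw^2.$$

For $i\in O_l\cap I_s$, the difference $Y_i^l-Y_i^{l-1}$ is the sum of $X_{\phi\cup\{i\}}x^\phi$ over mode-$s$ fibers of level $l$. These terms are centered, independent of each other, and independent of $Y_i^{l-1}$. Adding them one at a time shows that

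$$\sum_{i\in O_l\cap I_s}\big[\chi(Y_i^l)-\chi(Y_i^{l-1})\big]$$

has mean at most $b_{s,l}+C\delta_l$. Its summands use disjoint entries, are bounded by $A_l^2$, and have total variance at most $CA_l^2$. So the sum is at most $b_{s,l}+Ct_l\delta_l$. Since the clipping levels decrease,

$$y_{s,l}^2+\sum_{i\in G_l\cap I_s}(\bar Y_i^{l-1})^2\le y_{s,l-1}^2+b_{s,l}+Ct_l\delta_l.$$

Summing over levels proves (a).

(b) The truncated terms are bounded by $\theta_l^2$ and have total variance at most $C/n$. The entries are centered, so the mean of the truncated sum is at most

$$\sum_f\mathbb E(X_fx^f)^2/\theta_l^2\le Ce^{-t_l}\delta_l^{-2}\le C\delta_l.$$

Bernstein's inequality gives the claim.

(c) Write $t=t_l$. Fix $x_{\le l-1}$ and condition on the entries with at most one site in $O_{l-1}$. This determines $P_l$. By (a), we need only consider outcomes with $|P_l|\le C/\theta_l^2$.

For $U\subset O_{l-1}$, put $\hat x=x_{\le l-1}+w_{l-1}\mathbf 1_U$. Let $D(U)$ count the positions with at least two sites in $U$ and $|X_f\hat x^f|>\theta_l^2$. This count increases with $U$ and dominates the count in (c). It is a sum of independent indicators, unaffected by the conditioning.

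Suppose $k=|U|$ satisfies $\max(d_l,1)\le k\le Sk_l$. Chebyshev's inequality and (8) give

$$\mathbb ED(U)\le\frac C{n\theta_l^4}\sum_{h=2}^S(kw_{l-1}^2)^h\le\frac{Ck^2}n\Big(\frac{w_{l-1}}{\theta_l}\Big)^{2S}\le ke^{-(1-C/J)t}.$$

For $h\ge k/J$, the Chernoff bound and $t\ge J^2$ yield

$$\mathbb P(D(U)\ge h)\le\big(e\,\mathbb ED(U)/h\big)^h\le e^{-(1-C/J)th}.$$

We have $k\ge k_{l-1}\ge k_le^{-2t/J}$. Hence the number of sets with $|U|=k$ and $|U\setminus P_l|=k'$ is at most

$$e^{2k}(Sn/k)^{k'}(|P_l|/k)^{k-k'}\le e^{k't+Ckt/J}.$$

The number of prefixes $x_{\le l-1}$ is at most $e^{kt/J}$ for large $T$, by (9) and $k\ge d_l$. For $l=1$ there is only one prefix.

Take $h=k'+C'k/J$ with a sufficiently large constant $C'$. The probability that some prefix and some such $U$ have $D(U)\ge h$ is at most $\sum_{k\ge1}(k+1)e^{-kt/J}\le C\delta_l$. These probabilities sum to $\varepsilon_T$.

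Finally, a set with $|U|<d_l$ can be enlarged to size $\lceil d_l\rceil\le Sk_l$. This gives $D(U)\le4d_l$ once $J\ge C'$. □

### B.4 Control of the Spread Coordinates

Let $\Gamma_f$ be independent centered Gaussian variables with the same variances as the $X_f$. The next lemma applies Lindeberg's method (see Chatterjee, 2006) to exponential moments.

**Lemma 4.** *Let $\Phi(X)=\max_{v\in\mathcal N}[o_v+\sum_fc_f(v)X_f]$, with arbitrary deterministic offsets $o_v$. Suppose*

$$\ln|\mathcal N|\le Cn\ln T,\qquad\sum_fc_f(v)^2\le C,\qquad|c_f(v)|\le e^{2T}/n.$$

*For large $n$, uniformly over these data,*

$$\mathbb P\big(|\Phi(X)-\mathbb E\Phi(\Gamma)|>\varepsilon_T\big)\le2e^{-n/T^2}.$$

*Proof.* Replace the maximum by $F=\beta^{-1}\ln\sum_v\exp(\beta[\cdots])$ with $\beta=Tn$. This changes it by at most $C(\ln T)/T$. Let $\langle\cdot\rangle$ denote the average over $v$ with the corresponding exponential weights. Put $\psi=e^{\lambda F}$ with $\lambda=\pm n/T$. Differentiation gives

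$$|\partial_f^3\psi|\le C|\lambda|\beta^2\psi\langle|c_f|^3\rangle\le C_Tn^2\psi\langle c_f^2\rangle,$$

where $C_T$ may also depend on $T$. Moving coordinate $f$ by $h$ changes $\psi\langle c_f^2\rangle$ by a factor of at most $e^{C_T|h|}$.

Let each coordinate independently equal $X_f$ with probability $u$ and $\Gamma_f$ otherwise. Write $\mathbb E_u$ for the resulting expectation. Expand $\psi$ to second order at zero in each coordinate. The first two moments match. By Lemma 1, both $\mathbb E|X_f|^3e^{C_T|X_f|}$ and its Gaussian counterpart are $o(1/n)$. Therefore

$$\Big|\frac d{du}\mathbb E_u\psi\Big|\le o(n)\sum_f\mathbb E_u\psi\langle c_f^2\rangle\le o(n)\,\mathbb E_u\psi.$$

Integrating and using Gaussian concentration gives

$$\ln\mathbb Ee^{\lambda F(X)}\le\lambda\mathbb EF(\Gamma)+C\lambda^2/n+o(n).$$

Markov's inequality, applied with both signs of $\lambda$, completes the proof. □

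**Lemma 5.** *With probability tending to one, the following hold.*

*(a) For all offsets and admissible $x$, with $q_s=\|(x_{\le N})_s\|_2^2$ and $y_s=y_{s,N}$,*
$$H_{N+1}\le V_\sigma(q,y)+\varepsilon_T(1+\|\mathcal X\|_{\mathrm c}).$$

*(b) $\|\mathcal X\|_{\mathrm c}\ge g_n(\sigma)-\varepsilon_T$.*

*Proof.* (a) Fix $p=x_{\le N}$ and condition on the entries with at most one site in $O_N$. This determines $\bar Y^N$. The remainder $v=x-p$ is supported on $O_N$ and satisfies $\|v_s\|_2^2\le1-q_s$ and $\|v\|_\infty^2\le e^{2T}/n$. Take a $(1/T)$-net of all such $v$. Since

$$H_{N+1}=\langle\bar Y^N,v\rangle+H(p+v)-H(p)-\langle\nabla H(p),v\rangle,$$

passing to the net costs at most $C\|\mathcal X\|_{\mathrm c}/T$.

Apply Lemma 4 with offsets $\langle\bar Y^N,v\rangle$ and coefficients $(p+v)^f\mathbf 1_{f\in F_{N+1}}$. The corresponding Gaussian process has covariance (5) with $a=\sigma$, so $\mathbb E\Phi(\Gamma)\le V_\sigma(q,y)$. By (9), there are at most $J\exp(4SnTe^{-T})$ prefixes in all. The union bound therefore succeeds for large $T$.

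(b) Rotate each mode of $\Gamma$ independently and uniformly. This preserves its law and shows that a maximizer for $\|\Gamma\|_{\mathrm c}$ can be chosen with each $x_s$ uniform on the sphere. The coordinates with $x_i^2>T/n$ have expected squared mass at most $3S/T$. By Cauchy–Schwarz, deleting them lowers the expected value by at most $C/\sqrt T$.

Now take a $(1/T)$-net of $\{x\in\mathbb B:\|x\|_\infty^2\le T/n\}$, together with the $2^M$ sign choices, and apply Lemma 4. □

### B.5 Combining the Sparse and Spread Coordinates

We now turn the sparse coordinates into a path that satisfies (6). For this, each heavy position must be shared among its sites, with total load close to one at every site. The following lemma is a fractional form of the classical orientation criterion (Hakimi, 1965). It also supplies rates $\lambda_i$, which determine when each site enters the path.

**Lemma 6.** *Consider a finite hypergraph on a vertex set $G$, with nonempty and possibly repeated edges. Suppose every $U\subset G$ contains at most $c|U|+d$ edges, where $c>0$. For each $d'>d$ there are numbers $\lambda_i>0$ and $\pi_{fi}$, $i\in f$, such that, with $\lambda_f=\sum_{i\in f}\lambda_i$,*

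$$0\le\pi_{fi}\le\frac{\lambda_i}{\lambda_f},\qquad\sum_{f\ni i}\pi_{fi}\le c,\qquad\sum_f\Big(1-\sum_{i\in f}\pi_{fi}\Big)\le d'.$$

*Proof.* Take $Q$ large and put $\lambda_0=Q^{-|G|-1}$. Minimize

$$\sum_f\ln(\lambda_0+\lambda_f)-c\sum_{i\in G}\ln\lambda_i$$

over $(0,1]^G$. The minimum exists because the function diverges when any $\lambda_i\to0$. Put $\pi_{fi}=\lambda_i/(\lambda_0+\lambda_f)$. The first-order conditions give $\sum_{f\ni i}\pi_{fi}\le c$, with equality if $\lambda_i<1$.

One of the intervals $(Q^{-j-1},Q^{-j}]$, $0\le j\le|G|$, contains no $\lambda_i$. Let $U$ consist of the vertices whose rates lie below that interval. Then

$$c|U|+\sum_f\frac{\lambda_0}{\lambda_0+\lambda_f}=\sum_f\frac{\lambda_0+\lambda_{f\cap U}}{\lambda_0+\lambda_f}.$$

An edge contained in $U$ contributes one to the right side. Every other edge contributes at most $(|G|+1)/Q$. The hypothesis gives the last inequality for large $Q$. □

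**Lemma 7.** *Suppose the event of Lemma 3 holds and $\max_m\tilde\alpha_m\le R$. For every admissible $x$ there are paths $q,z$ as in Lemma 2, with $a=\tilde\alpha$, $\epsilon=1/J$, $q_s(N)=\|(x_{\le N})_s\|_2^2$ and $y_s=y_{s,N}$, such that*

$$\sum_{l=1}^NH_l\le\sum_s\int_0^N\sqrt{q_s'z_s'}\,du+\frac CJ+\varepsilon_T.$$

*Proof.* **Sharing the terms.** For each $l\le N$, form a hypergraph on $G_l$ with two kinds of edges.

- Each heavy $f\in F_l$ gives the edge $f\cap G_l$, with value $|X_fx^f|$.
- Each $i\in G_l\cap P_l$ gives the loop $\{i\}$, with value $|x_i\bar Y_i^{l-1}|$.

By Lemma 3(c), Lemma 6 applies with $c=1+C/J$ and $d=4d_l$. For an edge $f$ and a vertex $i$ of that edge, write its value as $|x_i|W_{fi}$. Call $(f,i)$ *active* if $W_{fi}>\theta_l$.

For $l\ge2$, every value is at most $w_{l-1}^2/\delta_{l-1}$. Taking $d'=5d_l$, the unassigned fractions of edges contribute at most $5\delta_{l-1}$. For $l=1$, values are at most one, and we take $d'=\delta_1$.

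Inactive pairs contribute at most $c\,\theta_l\sum_{i\in G_l}|x_i|\le C\delta_l$. The terms $x_i\bar Y_i^{l-1}$ with $i\notin P_l$ obey the same bound. Together with Lemma 3(b), this gives

$$\sum_{l\le N}H_l\le\sum_{l\le N}\ \sum_{(f,i)\text{ active}}\pi_{fi}|x_i|W_{fi}+\varepsilon_T.\tag{11}$$

**The path.** At time $l-1+u$, with $0\le u\le1$, give the sites of $G_l$ and the active pairs of stage $l$ the masses

$$\mu_i=x_i^2u^{\lambda_i},\qquad z_{fi}=W_{fi}^2u^{\lambda_f}.$$

These masses are zero before stage $l$ and constant after it. Let $q_s$ be the sum of $\mu_i$ over $i\in I_s$, and let $z_s$ be the sum of $z_{fi}$ over active pairs with $i\in I_s$. For each active pair,

$$\int\sqrt{\mu_i'z_{fi}'}=|x_i|W_{fi}\frac{2\sqrt{\lambda_i\lambda_f}}{\lambda_i+\lambda_f}\ge|x_i|W_{fi}\sqrt{\frac{\lambda_i}{\lambda_f}}\ge|x_i|W_{fi}\sqrt{\pi_{fi}}.$$

Cauchy–Schwarz and the load bound give

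$$\sum_{(f,i):\,i\in I_s}\sqrt{\pi_{fi}\mu_i'z_{fi}'}\le\sqrt{c\,q_s'z_s'}.$$

So the double sum in (11) is at most $\sqrt c\sum_s\int\sqrt{q_s'z_s'}$.

**Verification of (6).** Fix a mode $s$ and a time in stage $l$. Consider an active pair that comes from a heavy position $f=\phi\cup\{i\}$, with $i\in I_s$, in a stage $l'\le l$. The fiber $\phi$ has level $l'$, because $f$ has a second site in $G_{l'}$. Being active therefore means $|X_f|>\tau_\phi$. Moreover, $z_{fi}\le X_f^2\mu^\phi$, where $\mu^\phi=\prod_{i'\in\phi}\mu_{i'}$. These pairs contribute at most $\sum_\phi\mu^\phi Q_m(\tau_\phi)$ to $z_s$.

The loops of stage $l$ contribute at most $y_{s,l-1}^2$. By Lemma 3(a) at level $l-1$, all loops so far contribute at most $\sum_{l'<l}b_{s,l'}+\varepsilon_T$. Fibers of level below $l$ satisfy $\mu^\phi=(x^\phi)^2$. Summing over mode-$s$ fibers of level at most $l$ and using (4), we obtain

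$$z_s\le\sum_\phi\mu^\phi\big[Q_m(\tau_\phi)+\sigma_m^2(\tau_\phi)\big]+\varepsilon_T\le\partial_s\xi(q)+\varepsilon_T.$$

At time $N$, Lemma 3(a) at level $N$ gives the same bound for $z_s(N)+y_{s,N}^2$. This proves (6) once $\varepsilon_T\le1/J$.

It follows also that $\int\sqrt{q_s'z_s'}\le\sqrt{q_s(N)z_s(N)}\le C$. Removing the factor $\sqrt c$ therefore costs at most $C/J$. □

### B.6 Final Bounds

*Proof of Proposition 4.* Work on the events of Lemmas 3 and 5, for all $2^M$ sign choices, and assume $\max_m\tilde\alpha_m\le R$.

By Lemma 3(a), at most $C/A_l^2$ coordinates of $Y^l$ are clipped. Also $\|Y^l\|_2\le C\|\mathcal X\|_{\mathrm c}$. Replacing $Y^l$ by $\bar Y^l$ in (10) thus costs at most

$$C(w_l/A_l)\|\mathcal X\|_{\mathrm c}=C\delta_l\|\mathcal X\|_{\mathrm c}.$$

Combine Lemma 7, Lemma 5(a), the inequality $V_\sigma\le V_{\tilde\alpha}$, and Lemma 2. Approximating arbitrary vectors by admissible ones, we get

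$$\|\mathcal X\|_{\mathrm c}\le g_n(\tilde\alpha)+\Big(\frac C{\sqrt J}+\varepsilon_T+o(1)\Big)(1+\|\mathcal X\|_{\mathrm c}).$$

For large $J$ and $T$, the multiple of $\|\mathcal X\|_{\mathrm c}$ on the right can be absorbed into the left side. The exceptional probability is at most $\varepsilon_T+o(1)+\mathbb P(\max_m\tilde\alpha_m>R)$.

Let $n,T,J,R$ tend to infinity, in that order. Lemma 1 gives $\|\mathcal X\|_{\mathrm c}\le g_n(\alpha)+o_P(1)$. Lemmas 1 and 5(b) give $\|\mathcal X\|_{\mathrm c}\ge g_n(\alpha^-)-o_P(1)$.

Finally, $\|\mathcal X\|_{\mathrm c}$ and the $\alpha_m$ are tight and have bounded variances. They are therefore bounded in $L^2$, so both positive parts in (2) converge to zero in $L^1$. □

*Proof of Theorem 1.* It suffices to consider an arbitrary sequence of laws, normalized by $\sum_m\mathbb E\alpha_m=1$. Fix $L\ge2$. Write $\hat X_f=X_f\mathbf 1_{|X_f|\le L}$ and $X_f'=X_f-\hat X_f$. Let $\mathcal E$ be the event that some $X_f'$ is nonzero. Since $\mathbb E\max_f|X_f|\le1$, Markov's inequality and independence give

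$$\mathbb P(\mathcal E)\le\frac1L,\qquad\sum_f\mathbb P(X_f'\ne0)\le\frac2L,\qquad\sum_f\mathbb E|X_f'|\le2.\tag{12}$$

For the last inequality, restrict the expected maximum to the disjoint events on which exactly one entry exceeds $L$.

By identical distribution, each entry of $\mathbb E\hat{\mathcal X}_m$ has absolute value at most $2n^{-K_m}$. This tensor has Frobenius norm at most $2/n$. Apply Proposition 4 to $(\hat{\mathcal X}-\mathbb E\hat{\mathcal X})/(2L)$. It shows that the contribution of $\mathcal E^c$ to (2) tends to zero. It also shows that $\mathbb E\|\hat{\mathcal X}\|_{\mathrm c}\le C+o(1)$, with $C$ depending only on the pattern.

On $\mathcal E$, the lower bound in (1) gives

$$\big(\|\mathcal X\|_{\mathrm c}-g_n(\alpha)\big)_+\le\|\hat{\mathcal X}\|_{\mathrm c}+\Big(\sum_f|X_f'|-\max_f|X_f'|\Big).$$

The last bracket vanishes unless at least two entries exceed $L$. Its mean is therefore at most $\mathbb P(\mathcal E)\sum_f\mathbb E|X_f'|\le2/L$. Conditioning on $X_f'\ne0$ only sets one entry of $\hat{\mathcal X}$ to zero, so

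$$\mathbb E\big[\|\hat{\mathcal X}\|_{\mathrm c};\mathcal E\big]\le\sum_f\mathbb P(X_f'\ne0)\big(\mathbb E\|\hat{\mathcal X}\|_{\mathrm c}+1\big)\le C/L+o(1).$$

For the other term in (2), bound $\alpha_m^-$ on the event $X_f'\ne0$ by the length of a fixed fiber that does not contain that entry. Then (1) and (12) give $\mathbb E[g_n(\alpha^-);\mathcal E]\le C/L$.

Letting $L\to\infty$ proves (2). Inequality (3) follows from (1). □

*Proof of Theorem 3.* Suppose first that the probabilities equal $p_m$. There are polynomially many fibers and $np_m/\ln n\to\infty$. By Bernstein's inequality, the longest and shortest fibers of $\Sigma_m$ both have length $(1+o(1))\sqrt{np_m}$ in $L^1$. Theorem 1 and (1) give the stated convergence.

In the general case the entries are symmetric. They can be obtained from the i.i.d. model by deleting entries independently of their signs. By Jensen's inequality, this does not increase the expected norm. □

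## C Excess Risk Bounds

We now apply these results to coupled completion. Let $\mathsf W$ consist of the systems

$$\mathcal W_m=\sum_{j=1}^r\gamma_{mj}\bigotimes_{s\in E_m}x_{sj},\qquad\|x_{sj}\|_2=1,\quad|\gamma_{mj}|\le B_m.$$

For two tensors sharing one mode, $\mathsf W$ contains the class in Theorem 1 of Wimalawarne and Mamitsuka (2018). Let $\Omega$ be a nonempty set of positions, and let the losses $\ell_f$ be $\Lambda$-Lipschitz. The complexity term in their excess risk bound is

$$R_\Omega=\frac1{|\Omega|}\,\mathbb E\sup_{\mathcal W\in\mathsf W}\sum_{f\in\Omega}\Sigma_f\,\ell_f(\mathcal W_f),$$

where the $\Sigma_f$ are independent uniform signs.

**Theorem 5.** *Fix the coupling pattern and let $n\to\infty$.*

*(a) Uniformly over $\Omega$,*
$$R_\Omega\le(1+o(1))\frac{\Lambda r\sqrt n}{|\Omega|}\,g_n(B_1,\dots,B_M).$$

*(b) Suppose the positions of tensor $m$ enter $\Omega$ independently with probability $p_m$, where $np_m/\ln n\to\infty$. With probability tending to one,*
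$$R_\Omega\le(1+o(1))\frac{\Lambda r}{|\Omega|}\,g_n\big((B_m\sqrt{np_m})_m\big).$$

*For the losses $\ell_f(w)=\Lambda w$, bound (b) is an asymptotic equality, and so is (a) when $\Omega$ contains every position.*

*Proof.* Put $\Sigma_f=0$ outside $\Omega$. The contraction inequality for suprema without absolute values has constant one (Ledoux and Talagrand, 1991, proof of Theorem 4.12). It gives

$$|\Omega|R_\Omega\le\Lambda\,\mathbb E\sup_{\mathcal W\in\mathsf W}\sum_m\langle\Sigma_m,\mathcal W_m\rangle=\Lambda r\,\mathbb E\big[\|(B_m\Sigma_m)_m\|_{\mathrm c}\,\big|\,\Omega\big],$$

with equality for linear losses. Part (a) is Theorem 3 with $p_m=1$. Part (b) follows because the $L^1$ convergence in Theorem 3 is preserved by conditional expectation given $\Omega$. □

## D Explicit Constants

This section estimates $g_n$ for two tensors of orders $K,K'$ that share one mode. Evaluating $g_n$ is a Gaussian problem. It is the ground state of a multi-species spherical model, whose limiting free energy was found by Chen and Mourrat (2026). We use only a standard comparison, of the kind in Stojnic (2025).

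Take weights $a,b$, and put $D_s=\partial_s\xi(1,\dots,1)$. Thus $D_s=a^2+b^2$ for the shared mode, and $D_s$ is $a^2$ or $b^2$ for the other modes. For every $n$, every $y>0$ and all $\rho_s\in(0,1)$,

$$g_n(a,b)\le\frac y2(a^2+b^2)+\sum_s\Big[\frac{yD_s(1-\rho_s)}{2\rho_s}+\frac1{2y}\ln\frac1{1-\rho_s}\Big].\tag{13}$$

To prove (13), note that the unshared modes absorb the absolute values in the norm. On $[-1,1]^S$ we have $\xi(\mathbf 1)-\xi(q)\le\sum_sD_s(1-q_s)$. Let $\Gamma_0$ be a standard Gaussian number and let the $\Gamma_s$ be standard Gaussian vectors in $\mathbb R^n$, all independent of each other and of the tensors. By Slepian's lemma,

$$\|(a\mathcal G_1,b\mathcal G_2)\|_{\mathrm c}+\Big(\sum_sD_s-a^2-b^2\Big)^{1/2}\Gamma_0$$

is stochastically dominated by $\sum_s\sqrt{D_s}\|\Gamma_s\|_2$. Take exponential moments with parameter $y\sqrt n$, and use

$$\mathbb Ee^{h\|\Gamma_s\|_2}\le(1-\rho_s)^{-n/2}e^{h^2/(2\rho_s)}.$$

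Jensen's inequality then gives (13).

For $K=K'=3$ and $a=b=1$, take $y=0.96$, with $\rho_s=0.72$ on the shared mode and $\rho_s=0.6$ on the other four. This gives $g_n(1,1)\le5.186$. When $B_1=B_2=B$, Theorem 5(a) becomes

$$R_\Omega\le(5.186+o(1))\,\frac{\Lambda rB\sqrt n}{|\Omega|}.$$

Bounding the two tensors separately cannot give a coefficient below $2\kappa_3\approx5.74$, even with the optimal constant for each.
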